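\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\B}{\mathbb B}
\newcommand{\G}{\mathcal G}
\newcommand{\fn}{\mathcal F_n}
\newcommand{\T}{\top}

\title{\bf Multi-resolution subsampling for convex losses:\\ near-minimax rates from a single scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-resolution subsampling starts from a pilot estimate, scans the data once, and keeps a subsample together with summary statistics. We determine, up to logarithmic factors, how accurate such a method can be. Consider linear classification in dimension $d$ with a convex, Lipschitz, calibrated loss. Assume that the covariates have a bounded second moment matrix and that the population risk is locally smooth and strongly convex. With $n$ observations, a pilot of size $r_0\gtrsim d$, one summary vector and $r$ selected points, we attain the squared error $d/n+d^2/(r_0r)$ up to logarithms. If the data may be stored in any order and $d\le r\le e^{cd}$, no one-scan procedure with comparable memory is better over this class by more than logarithms, whatever it records. The upper bound follows from a uniform approximation theorem for sums of arbitrary convex functions, which restricts only the growth of the sum. In fixed dimension, the method is fully efficient for every regular convex M-estimation problem when $r_0r/n\to\infty$.
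\end{abstract}

\section{Introduction}

Training a linear classifier amounts to minimizing an average of $n$ convex functions of a $d$-dimensional parameter. When $n$ is very large, it may be feasible to read the data once but not to hold them in memory. Subsampling methods therefore compute a pilot estimate from $r_0$ observations, use it to select about $r$ points during a scan, and fit the classifier to those points.

One line of research optimizes the inclusion probabilities, as in local case-control sampling \citep{FH} and OSMAC \citep{WZM}. These methods improve the constant in an error of order $r^{-1/2}$. Sharp sample sizes for regularized classification are given by \citet{AMOP}. A second line also records summary statistics during the scan. \citet{CDY} proposed multi-resolution optimal subsampling (MROSS), which samples the points that are hard to classify, replaces the easy points by two centroids, and adjusts for a full-data mean. They established a variance reduction in fixed dimension for losses with a Lipschitz derivative. For fixed dimension and losses with three derivatives, \citet{SW} obtained the faster rate $r^{-1}+n^{-1/2}$ by correcting a uniform subsample estimator with the full-data gradient. For the support vector machine (SVM), related distributed methods use several rounds of smoothed estimating equations \citep{WYCL} or of representative points \citep{CWL}.

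\citet{CDY} ask how much is gained by combining a subsample with summaries. The results above describe particular combinations. They do not say how large the gain can be, whether it depends on smoothness of the loss, or whether some other summary would be much more useful than a gradient.

\textbf{Our contribution:} We answer these questions in the minimax sense. For every convex, Lipschitz, calibrated loss, and over the distributions in Condition~\ref{c:dist} below, the best squared error after one scan of arbitrarily ordered data is
\begin{equation}\label{eq:law}
\frac dn+\frac d{r_0}\cdot\frac dr
\end{equation}
up to logarithmic factors, provided that $d\lesssim r_0\le n$ and $d\le r\le e^{cd}$. Thus the pilot and the subsample are together worth about $r_0r/d$ observations. The rate is the same for logistic regression, the SVM and distance weighted discrimination (DWD).

The method attaining \eqref{eq:law} keeps the average subgradient at the pilot. It samples each point in proportion to the nonlinearity of its loss, measured by Jensen gaps at about $\log d$ resolutions. Theorem~\ref{t:unif} shows that this reproduces the full-data objective uniformly near the pilot. The individual losses may be any finite convex functions, and the data may be nonrandom. The only assumption is a quadratic upper bound on their average. Theorem~\ref{t:rate} deduces the rate \eqref{eq:law}, and Theorem~\ref{t:eff} gives conditions for asymptotic equivalence with the full-data estimator. Theorem~\ref{t:low} is the lower bound. It covers all one-scan procedures with a given number of bits, so it allows any partition, selection rule, summary and estimator.

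Several ingredients come from earlier work. Correcting a subsample objective by a full gradient is the idea behind SVRG \citep{JZ} and the surrogate likelihood of \citet{JLY}. Keeping the points near a kink and aggregating the others goes back to \citet{PK}. Our chaining argument follows the pattern of \citet{Rud} and \citet{JLLSa}. The latter authors sparsify sums of powers of norms, using averaged function values as weights and the dual Sudakov inequality. \citet{JLLSb} use weights at several scales and apply them to Taylor remainders. Both papers require symmetry and growth properties of every summand, which the remainder of a hinge loss does not have. Lemma~\ref{l:sub} is what lets us dispense with them. Memory lower bounds for classification on worst-case data were obtained by \citet{MSSW}, \citet{ABLMW} and \citet{LLW}. Ours concerns estimation from a regular distribution when a pilot sample is available.

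\section{Problem setups}

\subsection{Convex risk minimization and linear classification}

Let $\fn=\{Z_1,\dots,Z_n\}$ be independent observations. Let $f(z,\cdot)$ be a finite convex function on $\R^d$ with a measurable choice of subgradient $\psi(z,\cdot)$. The full-data estimator $\hat\theta$ minimizes
\[
\hat R(\theta)=\frac1n\sum_{i=1}^n f(Z_i,\theta).
\]
For identically distributed data, we assume that $R(\theta)=\E f(Z,\theta)$ is finite and write $\theta_*$ for its minimizer. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $B(\theta,t)$ is a closed ball.

In linear classification, $Z=YX$ for a covariate $X\in\R^d$ and a label $Y\in\{-1,1\}$, and $f(Z,\theta)=\phi(Z^\T\theta)$. For this problem we use two conditions.

\begin{condition}\label{c:loss}
The loss $\phi$ is convex, non-increasing and Lipschitz, its right derivative at zero is negative, and $\inf\phi=0$. It is scaled so that its smallest Lipschitz constant is one.
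\end{condition}

\begin{condition}\label{c:dist}
The observations are identically distributed. For a constant $\kappa\ge1$, we have $\|\E ZZ^\T\|\le\kappa$, the risk is differentiable on $B(\theta_*,1/\kappa)$, and for all $\theta,\theta'$ in this ball,
\[
\kappa^{-1}\|\theta-\theta'\|^2\le R(\theta)-R(\theta')-\nabla R(\theta')^\T(\theta-\theta')\le\kappa\|\theta-\theta'\|^2 .
\]
\end{condition}

Condition~\ref{c:loss} holds for the logistic and hinge losses and, after scaling, for the DWD loss. Condition~\ref{c:dist} is the usual requirement that the population Hessian be bounded and positive definite. It needs neither a correct model nor a differentiable loss. We write $\mathcal P_\kappa$ for the distributions of $Z$ that satisfy it.

\subsection{One-scan procedures}\label{s:scan}

A pilot sample of size $r_0$ is drawn from the same distribution, independently of $\fn$. A \emph{one-scan procedure with $M$ bits} first computes a state in $\{0,1\}^M$ from the pilot sample. It then reads the elements of $\fn$ one at a time and updates the state after each. Its output is a function of the final state. All these maps are arbitrary measurable functions, and may depend on the time and on independent random numbers.

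The order in which $\fn$ is stored may depend on the data. For example, the file may be sorted by a covariate or by its source. Poisson sampling and the accumulation of sums are unaffected by the order. This is an advantage over stochastic approximation, which can be efficient with little memory \citep{PJ} but relies on a random order.

\section{Subsampling by Jensen gaps}

\subsection{Inclusion probabilities and the summary statistic}

Let $\theta_0$ be the pilot estimate and $\tau>0$ a bound for its likely error. Put $\B=B(\theta_0,\tau)$ and $\psi_i=\psi(Z_i,\theta_0)$. Each loss is the sum of an affine function and the nonnegative convex remainder
\[
h_i(x)=f(Z_i,\theta_0+x)-f(Z_i,\theta_0)-\psi_i^\T x .
\]
The affine parts can be added up without error, so only the remainders need to be sampled. Let $K=\lceil\log_2(24d)\rceil$ and $t_k=2^k\tau$, and let $\xi$ be uniform on the unit sphere. Define the score
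\begin{equation}\label{eq:score}
s_i=\sum_{k=0}^K\frac{\E_\xi f(Z_i,\theta_0+t_k\xi)-f(Z_i,\theta_0)}{t_k^2}
=\sum_{k=0}^K\frac{\E_\xi h_i(t_k\xi)}{t_k^2}.
\end{equation}
The numerators are the gaps in Jensen's inequality at the radii $t_0,\dots,t_K$.

\begin{algorithm}\label{a:main}
The inputs are $\theta_0$, $\tau$, a budget $r\ge3$ and a curvature bound $L$. Put $\Lambda=(K+1)L$.
\begin{enumerate}
\item \textbf{Scan.} Accumulate $\bar\psi=n^{-1}\sum_i\psi_i$. Independently for each $i$, keep $Z_i$ with probability $\pi_i=\min\{1,rs_i/(n\Lambda)\}$. Let $\delta_i$ indicate whether it is kept.
\item \textbf{Fit.} Return a minimizer $\tilde\theta$ over $\B$ of
\[
\tilde R(\theta)=\bar\psi^\T(\theta-\theta_0)+\frac1n\sum_{i:\,\delta_i=1}\frac{h_i(\theta-\theta_0)}{\pi_i}.
\]
\end{enumerate}
\end{algorithm}

The function $\tilde R$ is the usual inverse probability weighted loss plus an affine term, so it is convex. In classification, $s_i$ depends only on $Z_i^\T\theta_0$ and $\|Z_i\|$. Each point then costs $O(d)$ operations and $K+1$ one-dimensional integrals.

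\begin{example}
(a) For least squares, $h_i(x)=(X_i^\T x)^2$ and $s_i\propto\|X_i\|^2$. For whitened covariates these are the leverage scores.

(b) For the hinge loss, put $b_i=|1-Z_i^\T\theta_0|$ and $\zeta_i=\|Z_i\|/\sqrt d$. Then
\[
s_i=\sum_{k=0}^Kt_k^{-2}\,\E_\xi(t_k\|Z_i\|\xi_1-b_i)_+ .
\]
This is of order $\zeta_i^2/(b_i+\tau\zeta_i)$ when $b_i\le t_K\zeta_i/6$, and it vanishes when $b_i\ge t_K\|Z_i\|$. The summary $\bar\psi$ is a multiple of the centroid of the points that violate the margin. So the scores produce a graded version of the partition of \citet{CDY}, in which the sampling rate roughly halves when the distance to the margin doubles.
\end{example}

\subsection{Uniform approximation of the full-data loss}

In this subsection $\theta_0$ is fixed. The $Z_i$ are independent, but they need not be identically distributed and may be nonrandom.

\begin{condition}\label{c:avg}
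$n^{-1}\sum_{i=1}^n\E h_i(x)\le L\|x\|^2$ whenever $\tau\le\|x\|\le t_K$.
\end{condition}

This condition concerns only the average loss, and only distances of at least $\tau$. It can therefore hold for a fixed data set with a piecewise linear objective. It implies $n^{-1}\sum_i\E s_i\le\Lambda$, so the expected subsample size is at most $r$. Define
\[
\gamma_r=\log^2(2d)\sqrt{\frac{d\,\min(d,\log r)}{r}} .
\]

\begin{theorem}[Uniform approximation]\label{t:unif}
There are absolute constants $c,C>0$ with the following property. Suppose that Condition~\ref{c:avg} holds and $\gamma_r\le c$. Then, for every $\rho>0$ and every $\vartheta\in\B$ that is a function of $\fn$,
\[
\E\sup_{\theta\in\B,\ \|\theta-\vartheta\|\le\rho}
\big|(\tilde R-\hat R)(\theta)-(\tilde R-\hat R)(\vartheta)\big|\le CL\gamma_r\,\tau\rho .
\]
\end{theorem}

Take $\vartheta=\theta_0$ and $\rho=\tau$. Then $d/\epsilon^2$ points, up to logarithms, and one vector reproduce $\hat R-\hat R(\theta_0)$ on $\B$ with expected uniform error $\epsilon L\tau^2$. For estimation it matters that the bound shrinks with $\rho$ around any center $\vartheta$. This makes the error of the minimizer proportional to $\gamma_r$ rather than $\sqrt{\gamma_r}$.

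\begin{corollary}\label{c:fixed}
In Theorem~\ref{t:unif}, let the data be nonrandom and let $J$ be any convex penalty. Suppose that $\vartheta\in\B$ and $\mu,\rho>0$ satisfy $(\hat R+J)(\theta)\ge(\hat R+J)(\vartheta)+\mu\rho^2$ for all $\theta\in\B$ with $\|\theta-\vartheta\|=\rho$, where $J(\vartheta)<\infty$. Then every minimizer of $\tilde R+J$ over $\B$ is within distance $\rho$ of $\vartheta$, with probability at least $1-CL\gamma_r\tau/(\mu\rho)$.
\end{corollary}

\begin{remark}
The proof uses only that each Jensen gap is at most $s_it_k^2$ and that $\Lambda$ bounds both $L$ and the average score. If the pilot error is unknown, one may replace $K$ by $K+j$ in \eqref{eq:score}, in $\Lambda$ and in Condition~\ref{c:avg}. The same subsample then satisfies Theorem~\ref{t:unif} at each of the radii $\tau,2\tau,\dots,2^j\tau$, with an extra factor $(K+j+1)/(K+1)$.
\end{remark}

\section{Statistical accuracy after one scan}

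From now on the data are identically distributed, and Algorithm~\ref{a:main} takes for $\theta_0$ a minimizer of the empirical loss of the pilot sample.

\subsection{Convergence rate and efficiency}

\begin{theorem}[Rate]\label{t:rate}
Let Conditions~\ref{c:loss} and~\ref{c:dist} hold, let $\epsilon\in(0,1)$, and suppose that $r_0\ge256\kappa^5d/\epsilon^2$. Take $L=4\kappa^{3/2}$ and $\tau=8\kappa^{3/2}\epsilon^{-1}\sqrt{d/r_0}$. Then, with probability at least $1-\epsilon$,
\[
\|\tilde\theta-\theta_*\|^2\le C_{\kappa,\epsilon}\Big\{\frac dn+\frac{d^2}{r_0r}\,\log^4(2d)\min(d,\log r)\Big\},
\]
where $C_{\kappa,\epsilon}$ depends only on $\kappa$ and $\epsilon$.
\end{theorem}

In fixed dimension the squared error is of order $n^{-1}+(r_0r)^{-1}$, with no logarithm. For $r_0=r$ this is the rate of \citet{SW}, now without any derivative of the loss. When the second term is negligible, nothing is lost even in the constant.

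\begin{theorem}[Full-data efficiency]\label{t:eff}
Let $n\to\infty$ with $r_0,r\le n$, and choose $\tau$ so that
\begin{equation}\label{eq:tau}
\tau\to0,\qquad \tau^2r_0/d\to\infty,\qquad \tau^2\gamma_r^2\,n/d\to0 .
\end{equation}
Assume one of the following.
\begin{itemize}
\item[(a)] The dimension and the distribution are fixed, and $f$ is any convex loss. Near $\theta_*$, the risk is twice continuously differentiable and $\E\|\psi(Z,\theta)\|^2<\infty$. The matrix $H=\nabla^2R(\theta_*)$ is positive definite, and $L\ge\|H\|$ is fixed.
\item[(b)] The dimension may grow. Conditions~\ref{c:loss} and~\ref{c:dist} hold with fixed $\kappa$, $\E\|Z\|^4\le\kappa d^2$, and $L=4\kappa^{3/2}$.
\end{itemize}
Then $\|\tilde\theta-\hat\theta\|=o_P(\sqrt{d/n})$.
\end{theorem}

A radius satisfying \eqref{eq:tau} exists whenever $\gamma_r^2n/r_0\to0$, that is, whenever $r_0r$ exceeds $nd$ by more than logarithmic factors. In case (a) the requirement is simply $r_0r/n\to\infty$. In that case $\sqrt n(\tilde\theta-\theta_*)$ has the full-data limit $N(0,H^{-1}\Sigma H^{-1})$, where $\Sigma$ is the covariance matrix of $\psi(Z,\theta_*)$ \citep{Hab,Nie}. Under their usual regularity conditions, quantile regression and the geometric median are covered as well.

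\subsection{A lower bound for arbitrary summaries}

Algorithm~\ref{a:main} spends almost all of its memory on raw points. The same memory could hold many centroids, higher moments or a random sketch. The next result shows that no such choice improves the worst-case rate by more than logarithms.

\begin{theorem}[Lower bound]\label{t:low}
For every $\phi$ satisfying Condition~\ref{c:loss}, there are constants $\kappa_0,c>0$ with the following property. Let $\kappa\ge\kappa_0$, and let the integers $d,r,r_0,n$ satisfy $2\le d\le r\le e^{cd}$ and $d\le r_0\le n$. For every one-scan procedure with $rd$ bits, there are a distribution in $\mathcal P_\kappa$ and a rule for ordering $\fn$ under which its output $\check\theta$ satisfies
\[
\pr\Big\{\|\check\theta-\theta_*\|^2\ge c\Big(\frac dn+\frac{d^2}{r_0\,r\log^2r}\Big)\Big\}\ge c .
\]
For the hinge loss, the distribution can also be chosen to satisfy $\E\|Z\|^4\le\kappa d^2$.
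\end{theorem}

For fixed $\phi,\kappa,\epsilon$, Algorithm~\ref{a:main} attains the rate of Theorem~\ref{t:rate} with $O(rd\log n)$ bits; see Section~\ref{s:rate}. Theorems~\ref{t:rate} and~\ref{t:low} therefore match up to logarithms. In their common range, the full-data rate $d/n$ is attainable over $\mathcal P_\kappa$ if and only if $r_0r\gtrsim nd$, again up to logarithms. For equal pilot and subsample sizes, the threshold is $\sqrt{nd}$.

\begin{remark}
The least favorable distributions consist of a Gaussian component and a small second component that is stored first. The gradient of the second component oscillates on the scale of the pilot error. The point at which this gradient is needed is revealed only by the Gaussian component, which comes later. For a general loss, the second component consists of rare points with large norm. For a smooth loss with light-tailed covariates, Theorem~\ref{t:low} does not rule out gains from higher-order summaries.
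\end{remark}

\section{Concluding remarks}

The results support the view of \citet{CDY} that one part of the data should be sampled and the rest summarized. The part to sample is where the loss is nonlinear near the pilot. For the rest, a single vector is enough to reach the minimax rate over $\mathcal P_\kappa$, up to logarithms and in the range of Theorem~\ref{t:low}. The gain comes from convexity of the losses and smoothness of their average, so it extends to nonsmooth M-estimation.

We have not determined the exact logarithmic factors, or the optimal rate when $r$ is exponentially large in $d$. Data-driven choices of $L$ and $\tau$, and the finite-sample performance of the method, also remain to be studied.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Auxiliary results}

We use symmetrization, the contraction principle, Gaussian concentration and Dudley's entropy bound in their standard forms \citep{LT}. We also use the dual Sudakov inequality \citep[(3.15)]{LT}. It states that, for a seminorm $\|\cdot\|_*$ and a standard normal vector $G$, the covering numbers of a Euclidean ball satisfy
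\begin{equation}\label{eq:sud}
\log\mathcal N\big(B(0,\rho),\|\cdot\|_*,\eta\big)\le C\big(\rho\,\E\|G\|_*/\eta\big)^2 .
\end{equation}
In Sections S.1 and S.2, all constants are absolute, and $B_t=B(0,t)$.

The first lemma shows that small Jensen gaps confine all subgradients to a few sets of small mean width.

\begin{lemma}\label{l:sub}
Let $g$ be finite and convex, with $g\ge g(0)=0$ and $\E_\xi g(t_k\xi)\le t_k^2$ for $0\le k\le K$. Put
\[
A_k=\{a\in\R^d:\ t_ka^\T y-t_k^2\le g(y)\text{ for all }y\in\R^d\}.
\]
\begin{itemize}
\item[(a)] We have $0\in A_k$ and $\E_\xi\sup_{a\in A_k}a^\T\xi\le2$. Every $a\in A_k$ satisfies $\|a\|<6\sqrt d$.
\item[(b)] Let $\tau\le t\le4\sqrt d\,\tau$ and $x\in B_t$. Every $v\in\partial g(x)$ lies in $t_kA_k$ for some $k\le K$ with $t_k^2\le4g(2x)+\tau^2$. Moreover, $g(x)\le144\,d\,t^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $g\ge0$, we have $0\in A_k$. Taking $y=t_k\xi$ gives $a^\T\xi\le1+g(t_k\xi)/t_k^2$, which proves the second claim. Hence $2\ge\E(a^\T\xi)_+\ge\|a\|/\sqrt{2\pi d}$, which proves the third.

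(b) Put $b=v^\T x-g(x)$, so that $g(y)\ge v^\T y-b$ for all $y$. Taking $y=0$ and $y=2x$ shows that $0\le b\le g(2x)$. Also $b\le v^\T x\le t\|v\|$.

Suppose that $b>t_K^2$. Multiplying the affine minorant by $t_K^2/b<1$ and using $g\ge0$, we find $t_Kv/b\in A_K$. This vector has norm at least $t_K/t\ge6\sqrt d$, contradicting (a).

So there is a smallest $k\le K$ with $b\le t_k^2$. Then $v\in t_kA_k$ and $t_k^2\le\max(4b,\tau^2)$. Finally, (a) gives $\max\{b,g(x)\}\le v^\T x\le6\sqrt d\,t_kt$. It follows that $t_k\le24\sqrt d\,t$, and then that $g(x)\le144\,d\,t^2$.
\end{proof}

\begin{lemma}\label{l:chain}
Let $g_1,\dots,g_n$ be independent random functions that almost surely satisfy the assumptions of Lemma~\ref{l:sub}. Put $I=\{i:g_i\not\equiv0\}$. Suppose that $\E|I|\le r$ and that $\sum_i\E g_i(x)\le r\|x\|^2$ for $\tau\le\|x\|\le t_K$, where $r\ge3$. Put $\beta_r=\gamma_r/\log(2d)$ and suppose that $\beta_r\le c$. Let $y$ be a random point of $B_\tau$, and let $\sigma_i$ be Rademacher signs independent of $(y,g_1,\dots,g_n)$. Then, for every $\rho>0$,
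\[
\E\sup_{x\in B_\tau,\ \|x-y\|\le\rho}\Big|\sum_i\sigma_i\{g_i(x)-g_i(y)\}\Big|\le Cr\beta_r\,\tau\rho .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: increments.} Condition on $y$ and the $g_i$. Let $A_{ik}$ be the sets of Lemma~\ref{l:sub} for $g_i$, and define
\[
\|x\|_*=\max_{i\in I,\,k\le K}\ \sup_{a\in A_{ik}}|a^\T x|,\qquad
M(t)=\sup_{x\in B_t}\sum_ig_i(x).
\]
Let $\tau\le t\le4\sqrt d\,\tau$ and $x,x'\in B_t$. For $v\in\partial g_i(x)$, Lemma~\ref{l:sub}(b) gives
\[
g_i(x)-g_i(x')\le v^\T(x-x')\le\{4g_i(2x)+\tau^2\}^{1/2}\|x-x'\|_* .
\]
The same holds with $x$ and $x'$ exchanged. Therefore
\begin{equation}\label{eq:inc}
\sum_i\{g_i(x)-g_i(x')\}^2\le\{8M(2t)+|I|\tau^2\}\,\|x-x'\|_*^2 .
\end{equation}

\emph{Step 2: entropy.} By Lemma~\ref{l:sub}(a), each of the $2|I|(K+1)$ functions $\sup_{a\in\pm A_{ik}}a^\T G$ has mean at most $2\sqrt d$ and is $6\sqrt d$-Lipschitz. Gaussian concentration, together with $\|x\|_*\le6\sqrt d\|x\|$, gives $\E_G\|G\|_*\le C\ell$, where
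\[
\ell^2=d\min\{d,\ \log(3+2|I|(K+1))\}.
\]
Consider the logarithm of the $\eta$-covering number of $B(y,\rho)$ in $\|\cdot\|_*$. It vanishes for $\eta\ge6\sqrt d\rho$. For $\rho\le\eta\le6\sqrt d\rho$ we use \eqref{eq:sud}. For $\eta\le\rho$ we use the volume bound $d\log(1+12\sqrt d\rho/\eta)$. The entropy integral is thus at most $C\rho\ell\log(2d)$.

Since $\beta_r\le c$ implies $r\ge d$, Jensen's inequality gives $\E\ell^2\le Cd\min(d,\log r)$. Apply Dudley's bound with \eqref{eq:inc}, and then take expectations using the Cauchy--Schwarz inequality. This yields
\begin{equation}\label{eq:dud}
\E\sup_{x\in B_t,\ \|x-y\|\le\rho}\Big|\sum_i\sigma_i\{g_i(x)-g_i(y)\}\Big|
\le C_1\beta_r\,\rho\sqrt{r\{\E M(2t)+r\tau^2\}} .
\end{equation}

\emph{Step 3: recursion over radii.} Put $m_k=\E M(t_k)/(rt_k^2)$ and $j=\lceil\log_4d\rceil+1$. Then $t_j\le4\sqrt d\,\tau$, and Lemma~\ref{l:sub}(b) gives $m_j\le144d$.

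Each $g_i$ is non-decreasing along rays from the origin, so $\sum_i\E g_i\le rt_k^2$ on $B_{t_k}$. For $k<j$, symmetrization and \eqref{eq:dud} with $y=0$ and $\rho=t=t_k$ give
\[
m_k\le1+2C_1\beta_r\sqrt{4m_{k+1}+1}\le2+m_{k+1}/4,
\]
provided that $c\le1/(32C_1)$. Hence $m_1\le3+144d/4^{j-1}\le147$. Inserting this in \eqref{eq:dud} with $t=\tau$ completes the proof.
\end{proof}

\section{Proofs of Theorem~\ref{t:unif} and Corollary~\ref{c:fixed}}

If $s_i=0$, then $h_i$ vanishes on the sphere of radius $\tau$, and by convexity on $B_\tau$. Such points contribute no sampling error, and neither do points with $\pi_i=1$. Put $g_i=\delta_ih_i/s_i$ if $0<\pi_i<1$, and $g_i=0$ otherwise. For $x\in B_\tau$,
\[
(\tilde R-\hat R)(\theta_0+x)+\hat R(\theta_0)=\frac\Lambda r\sum_i\big\{g_i(x)-\E(g_i(x)\mid\fn)\big\}.
\]
The $g_i$ are independent and, by \eqref{eq:score}, satisfy the assumptions of Lemma~\ref{l:sub}. Condition~\ref{c:avg} gives $\E|I|\le\sum_i\E\pi_i\le r$ and
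\[
\sum_i\E g_i(x)\le\frac r{n\Lambda}\sum_i\E h_i(x)\le r\|x\|^2\qquad(\tau\le\|x\|\le t_K).
\]
Symmetrize conditionally on $\fn$, so that $y=\vartheta-\theta_0$ is fixed. Then take expectations and apply Lemma~\ref{l:chain}. The quantity in Theorem~\ref{t:unif} is at most $C\Lambda\beta_r\tau\rho\le C'L\gamma_r\tau\rho$. This proves the theorem.

For the corollary, suppose that a minimizer of $\tilde R+J$ is at distance at least $\rho$ from $\vartheta$. By convexity, the point $\theta$ at distance $\rho$ on the connecting segment satisfies $(\tilde R+J)(\theta)\le(\tilde R+J)(\vartheta)$. The supremum in Theorem~\ref{t:unif} is then at least $\mu\rho^2$, and Markov's inequality applies. \qed

\section{Proof of Theorem~\ref{t:rate}}\label{s:rate}

Symmetrization, contraction and $\E\|Z\|^2\le\kappa d$ give
\begin{equation}\label{eq:rad}
\E\sup_{\|\theta-\theta_*\|\le\rho}\big|(\hat R-R)(\theta)-(\hat R-R)(\theta_*)\big|\le4\rho\sqrt{\kappa d/n}.
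\end{equation}
Also, $R(\theta)\ge R(\theta_*)+\rho^2/\kappa$ when $\|\theta-\theta_*\|=\rho\le1/\kappa$. Apply \eqref{eq:rad} to the pilot sample and use the segment argument above. Since $\tau\le1/(2\kappa)$, the pilot estimate exists and satisfies $\|\theta_0-\theta_*\|<\tau$ except with probability at most
\begin{equation}\label{eq:pilot}
4\kappa^{3/2}\sqrt{d/r_0}\,/\tau ,
\end{equation}
which equals $\epsilon/2$. Condition on such a pilot.

The vector $\E\psi_1$ is a subgradient of $R$ at $\theta_0$, so it equals $\nabla R(\theta_0)$. Thus $\E h_1(x)\le\kappa\|x\|^2$ for $\|x\|\le1/(2\kappa)$. For larger $x$,
\[
\E h_1(x)\le2\E|Z^\T x|\le2\sqrt\kappa\|x\|\le4\kappa^{3/2}\|x\|^2 .
\]
Hence Condition~\ref{c:avg} holds.

We always have $\|\tilde\theta-\theta_*\|\le2\tau$, which suffices if $\gamma_r>c$. Otherwise, combine \eqref{eq:rad} with Theorem~\ref{t:unif} for $\vartheta=\theta_*$. The segment argument gives, for $\rho\le2\tau$ and trivially for larger $\rho$,
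\begin{equation}\label{eq:tail}
\pr\big(\|\tilde\theta-\theta_*\|\ge\rho\mid\theta_0\big)\le\kappa\big(4\sqrt{\kappa d/n}+CL\gamma_r\tau\big)/\rho .
\end{equation}
Choosing $\rho$ so that the right side equals $\epsilon/2$ proves the theorem. \qed

\medskip
\emph{Finite precision.} Fix $\phi,\kappa,\epsilon$ and let $r_0\le n$. Convexity and $R\ge0$ give $\|\theta_*\|\le1+\kappa^2\phi(0)$. So $\theta_0$ may be rounded to $O(\log n)$ bits per coordinate, at the price of a constant factor in $\tau$ and in the lower bound on $r_0$. Up to an additive constant, $\tilde R$ is determined by the vector $n^{-1}\sum_i\psi_i-n^{-1}\sum_{\delta_i=1}\psi_i/\pi_i$ and the selected pairs $(Z_i,1/\pi_i)$. By Markov's inequality, with probability at least $1-\epsilon$ there are $O(r)$ such pairs, $\sum_i\|Z_i\|^2=O(nd)$, and $\sum_{\delta_i=1}1/\pi_i=O(n)$. On this event, keeping $O(\log n)$ bits of each number changes $\tilde R$ on $\B$ by at most $n^{-2}$. This adds $2\kappa/(n\rho)^2$ to \eqref{eq:tail} and leaves the rate unchanged.

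\section{Proof of Theorem~\ref{t:eff}}

Fix $A\ge1$ and put $t=A\sqrt{d/n}$. By \eqref{eq:tau} and $r_0,r\le n$, we have $t=o(\tau)$ and $\gamma_n\le\gamma_r\to0$. Define $h_i^*$, $s_i^*$ and $\bar\psi_*$ as before, with $(\theta_*,t)$ in place of $(\theta_0,\tau)$. We first show that
\begin{equation}\label{eq:quad}
\sup_{\|x\|\le t}\Big|\frac1n\sum_ih_i^*(x)-\E h_1^*(x)\Big|=o_P(d/n).
\end{equation}

Case (a) is classical \citep{Nie}. For fixed $x$, the variables $\sqrt n\,h_1^*(x/\sqrt n)$ are nonnegative, decrease with $n$, are eventually square integrable, and have means tending to zero. Their second moments therefore tend to zero. Hence $\sum_ih_i^*(x/\sqrt n)\to x^\T Hx/2$ in probability. Pointwise convergence in probability of convex functions is uniform on compact sets \citep{Pol}, which gives \eqref{eq:quad}.

In case (b), $\E h_1^*(x)\le L\|x\|^2$ as in Section~\ref{s:rate}, so $\E s_1^*\le\Lambda$. Split the sum according to whether $s_i^*\le s:=\Lambda\gamma_n^{-1/2}$. For the first part, apply symmetrization and Lemma~\ref{l:chain} to $g_i=h_i^*\,\I(s_i^*\le s)/s$, with $n$ in place of $r$ and $t$ in place of $\tau$. Its expected uniform deviation is at most $Cs\beta_nt^2\le C'L\gamma_n^{1/2}t^2$. For the second part, $h_i^*(x)$ is a $2$-Lipschitz function of $Z_i^\T x$, and $\pr(s_1^*>s)\le\gamma_n^{1/2}$. By contraction and the fourth moment bound, its expected uniform deviation is at most
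\[
8t\big\{\E\|Z_1\|^2\I(s_1^*>s)/n\big\}^{1/2}\le8t\kappa^{1/4}\gamma_n^{1/8}\sqrt{d/n}.
\]
Both bounds are $o(d/n)$, which proves \eqref{eq:quad}.

Put $W(\theta)=R(\theta)+\bar\psi_*^\T\theta$. By \eqref{eq:quad}, $\hat R-W$ is constant on $B(\theta_*,t)$ up to $o_P(d/n)$. The function $W$ is strongly convex there, and $\E\|\bar\psi_*\|^2=O(d/n)$. So with probability $1-O(A^{-2})$, $W$ exceeds $W(\theta_*)+ct^2$ on the boundary of this ball. By convexity, $\hat\theta\in B(\theta_*,t)$ with probability $1-O(A^{-2})-o(1)$.

The pilot satisfies $\|\theta_0-\theta_*\|=O_P(\sqrt{d/r_0})=o_P(\tau)$. This follows from the same argument in case (a) and from \eqref{eq:pilot} in case (b). With probability tending to one, therefore, $B(\theta_*,t)\subset\B$ and Condition~\ref{c:avg} holds. In case (a) this uses $t_K\to0$. By Theorem~\ref{t:unif}, $\tilde R-\hat R$ is constant on $B(\theta_*,t)$ up to $O_P(\gamma_r\tau t)=o_P(d/n)$.

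Thus, with probability $1-O(A^{-2})-o(1)$, both $\tilde\theta$ and $\hat\theta$ lie in $B(\theta_*,t)$ and minimize $W$ there up to $o_P(d/n)$. Comparing with their midpoint and using strong convexity gives $\|\tilde\theta-\hat\theta\|^2=o_P(d/n)$ on this event. Let $A\to\infty$. \qed

\section{Proof of Theorem~\ref{t:low}}

It suffices to prove the two terms of the bound separately. Constants may depend on $\phi$ only. A small constant $\eta>0$ is chosen last, and until then the constants do not depend on it. Since $2\le d\le e^{cd}$, taking $c$ small lets us assume that $d$ is large.

By Condition~\ref{c:loss}, $\phi(z)=\E(T-z)_+$, where $T$ is an auxiliary real random variable with $\pr(T>z)=-\phi'(z+)$. In particular $\pr(T>0)>0$. For the hinge loss, $T=1$.

\medskip
\emph{Step 1: Gaussian risks.} Let $R_m$ be the risk under $N(m,I_d)$, and let $\Phi$ be the standard normal distribution function. Write $s=\|\theta\|$, $\theta^\circ=\theta/s$ and $y=(T-m^\T\theta)/s$. Direct computation gives
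\begin{align}
\nabla R_m(\theta)&=-m\,\E\Phi(y)+\lambda(\theta)\,\theta,\qquad\lambda(\theta)=\E\Phi'(y)/s,\label{eq:gauss}\\
\nabla^2R_m(\theta)&=s^{-1}\E\big[\Phi'(y)\{(m+y\theta^\circ)(m+y\theta^\circ)^\T+I_d-\theta^\circ\theta^{\circ\T}\}\big].\notag
\end{align}
At a vector $x_1\theta^\circ+x_\perp$ with $x_\perp\perp\theta^\circ$, the quadratic form of the matrix in braces is $(x_1T/s+m^\T x_\perp)^2+\|x_\perp\|^2$. With positive probability, $T$ lies in a compact subset of $(0,\infty)$. Hence, for bounded $\|m\|$ and $1/2\le s\le3/2$, the eigenvalues of $\nabla^2R_m$ lie in $[c,C]$. In the same range, $\lambda\in[c,C]$ and $\|\nabla\lambda\|\le C$.

Put $F_0(x)=\E\Phi(T-x)$ and $F_1(x)=\E\Phi'(T-x)$. The continuous function
\[
F(x)=xF_0(x)-F_1(x)=e^{-x^2/2}\int z\,\pr(T>z)\,e^{xz}\,\Phi'(z)\,dz
\]
is negative at zero. The integral tends to infinity with $x$, so $F(x_0)>0$ for some $x_0>0$. Put $C_0=2/F_0(x_0)$.

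\medskip
\emph{Step 2: the construction.} Split $\R^d$ into three blocks of sizes $1$, $p=\lfloor d/2\rfloor$ and $q=d-1-p\ge d/4$. Put
\[
N=16r,\qquad\Gamma=\sqrt{\log(4N)},\qquad\sigma^2=1/(32C_0^2r_0).
\]
Draw $\alpha\in\{\pm\sigma\}^p$, $U\in\{\pm1\}^{N\times p}$ and $V\in\{\pm1\}^{N\times q}$ uniformly and independently. Denote the rows of $U$ and $V$ by $u_j$ and $v_j$. The norm $\|\alpha\|=\sigma\sqrt p\le1/2$ is not random. Put $\beta=(1-\|\alpha\|^2)^{1/2}$ and $\bar\theta=(\beta,\alpha,0)$, which is a unit vector.

Choose $\omega\ge c$ and $\nu\ge1$ such that
\[
\omega\nu\|\alpha\|=4\Gamma,\qquad|\chi|\ge1/2,\quad\text{where }\chi=\E e^{\mathrm i\omega(1-T)}.
\]
For the hinge loss take $\nu=1$. For other losses take $\omega\le1$ to be a sufficiently small constant. Choose $A$ so that $\omega A$ is a multiple of $\pi$ in $[C_2\Gamma,2C_2\Gamma]$, where $C_2$ is a large constant fixed in Step~6. Then $A\le C\nu$.

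Let $Q$ be the distribution of
\[
Z=\big((1-S)/\beta,\ \nu u_j,\ \nu\zeta v_j\big).
\]
Here $j$ is uniform on $\{1,\dots,N\}$, $\zeta$ is an independent uniform sign, and given $(j,\zeta)$ the variable $S$ has density $\{1+\zeta\cos(\omega z)\}/(2A)$ on $[-A,A]$. Let $R_Q$ be the risk under $Q$. The data distribution is
\[
P=\frac{N(m,I_d)+wQ}{1+w},\qquad w=\frac{\eta}{\omega\nu^2},
\]
with $m$ chosen in the next step. Note that $w\nu=\eta\|\alpha\|/(4\Gamma)$.

\medskip
\emph{Step 3: the gradient at $\bar\theta$.} Put $y_j=\nu u_j^\T\alpha+1-T$, so that $\nabla R_Q(\bar\theta)=-\E\{Z\,\I(S>y_j)\}$, with $(\alpha,U,V)$ held fixed. Integrating the cosine shows that the third block of $w\nabla R_Q(\bar\theta)$ is
\begin{equation}\label{eq:e}
e=\frac{w\nu}{2\omega AN}\,V^\T a,\qquad a_j=\E_T\{\sin(\omega y_j)\,\I(|y_j|\le A)\}.
\end{equation}
In the first two blocks, averaging over $\zeta$ makes $S$ uniform. These blocks of $\nabla R_Q(\bar\theta)$ do not involve $V$. Given $\alpha$, they form an average of $N$ independent and identically distributed vectors of norm at most $C\nu\sqrt d$. The law of $u_j$ is invariant under sign changes and permutations, so their mean is $(g_1,g_2\alpha)$ for numbers $g_1,g_2$ that do not depend on $\alpha$. These satisfy $|g_1|\le C\nu$ and $|g_2|\|\alpha\|\le\nu$. Put $g=w(g_1,g_2\alpha,0)$ and $D=w\nu\sqrt{d/N}\le\eta$. Then
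\begin{equation}\label{eq:grad}
w\nabla R_Q(\bar\theta)=g+(\Delta,e),\qquad\E\|\Delta\|^2\le CD^2,\qquad\|g\|\le C\eta,\qquad w|g_2|\le\eta .
\end{equation}

The number $g^\T\bar\theta$ is not random. For small $\eta$, there is $x\in[0,x_0]$ with $F(x)=g^\T\bar\theta$. Set
\[
m=\{F_1(x)\bar\theta+g\}/F_0(x).
\]
Then $m^\T\bar\theta=x$, so \eqref{eq:gauss} gives $\nabla R_m(\bar\theta)=-g$. Moreover $\|m\|\le C_0$ and $m=(m_1,m_2\alpha,0)$, where $m_1,m_2$ are nonrandom and $|m_2|\le C_0$. Thus the Gaussian component depends only on $\alpha$, while $Q$ depends only on $(U,V)$.

\medskip
\emph{Step 4: regularity.} Except with probability $4e^{-N}$, we have $\|U\|,\|V\|\le C\sqrt N$ \citep[Theorem 4.4.5]{Ver}. Suppose this holds. Then $\|\E_QZZ^\T\|\le C\nu^2$, and hence
\[
\|\E_PZZ^\T\|\le C,\qquad\|w\nabla R_Q(\bar\theta)\|\le Cw\nu\le C\eta .
\]
On $B(\bar\theta,1/2)$ the first coordinate of $\theta$ is at least $1/4$. Given $(j,\zeta)$, the variable $Z^\T\theta$ therefore has a density bounded by $C/A$. Almost everywhere, $\nabla^2R_Q(\theta)$ is the average over $(T,j,\zeta)$ of this density at $T$ times $ZZ^\T$, evaluated where $Z^\T\theta=T$. The first coordinate of $Z$ is bounded by $C\nu$, so on $B(\bar\theta,1/2)$,
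\begin{equation}\label{eq:lip}
w\nabla R_Q\text{ is Lipschitz with constant }Cw\nu^2/A\le C\eta/\Gamma .
\end{equation}
By Step~1, $R_m+wR_Q$ is smooth and strongly convex on this ball. Its gradient at $\bar\theta$ has norm at most $C\eta$. For small $\eta$ it follows that $\|\theta_*-\bar\theta\|\le1/4$, and so $P\in\mathcal P_{\kappa_0}$ for a constant $\kappa_0$. For the hinge loss, $\nu=1$ also gives $\E_P\|Z\|^4\le\kappa_0d^2$.

\medskip
\emph{Step 5: what the memory can retain.} Order $\fn$ so that the points from $Q$ come first, keeping the original order within each component. Almost surely, these are the points whose second coordinate is $\pm\nu$. Let $\mathsf S$ be the state after they have been read. Let $\G$ be generated by $U$, the component labels of all observations, the Gaussian pilot observations, and the random numbers of the procedure.

Given $\G$, the matrix $V$ is uniform, and $(V,\mathsf S)$ is independent of $\alpha$ and the remaining Gaussian observations. Draw $V'$ from the conditional law of $V$ given $(\G,\mathsf S)$, conditionally independently of everything else. Since $\check\theta$ is a function of $\G$, $\mathsf S$ and the Gaussian observations,
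\begin{equation}\label{eq:swap}
(\alpha,U,V,\check\theta)\ \text{and}\ (\alpha,U,V',\check\theta)\ \text{have the same distribution.}
\end{equation}

Put $\bar V=\E(V\mid\G,\mathsf S)$. A random sign with mean $b$ has entropy at most $1-b^2/2$ bits. Given $\G$, the conditional entropy of $V$ given $\mathsf S$ is at least $Nq-rd$ bits. Subadditivity of entropy gives $\E(\|\bar V\|_F^2\mid\G)\le2rd\le Nq/2$. Hence
\begin{equation}\label{eq:forget}
\E(\|V-V'\|_F^2\mid\G)=2Nq-2\E(\|\bar V\|_F^2\mid\G)\ge Nq .
\end{equation}

Given $\G$, the coordinates of $\alpha$ are independent. The mean of $\alpha_k/\sigma$ is $b_k=\tanh(m_2\sigma\sum_iZ_{i,k+1})$, where the sum runs over the Gaussian pilot observations. Therefore
\begin{equation}\label{eq:post}
\E b_k^2\le m_2^2\sigma^2(r_0+r_0^2m_2^2\sigma^2)\le1/16 .
\end{equation}
Let $\mathcal E\in\G$ be the event that $\sum_kb_k^2\le p/8$ and $|u_j^\T u_l|\le p/2$ for all $j\ne l$. By the inequalities of Markov and Hoeffding, and since $\log r\le cd$, we have $\pr(\mathcal E)\ge1/2-N^2e^{-p/8}\ge1/4$.

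On $\mathcal E$, let $z$ be either $u_j+u_l$, or $u_j-u_l$ with $j\ne l$. It has at least $p/4$ nonzero entries, each equal to $\pm2$. Also $2\omega\nu\sigma=8\Gamma/\sqrt p\le\pi/2$. Consequently,
\[
\big|\E(e^{\mathrm i\omega\nu z^\T\alpha}\mid\G)\big|
=\prod_{k:z_k\ne0}\{1-(1-b_k^2)\sin^2(2\omega\nu\sigma)\}^{1/2}
\le e^{-p(\omega\nu\sigma)^2/16}=\frac1{4N}.
\]
Put $a_j^0=\E_T\sin(\omega y_j)=|\chi|\sin(\omega\nu u_j^\T\alpha+\arg\chi)$. By the product formula for sines, on $\mathcal E$ the matrix $|\chi|^{-2}\E(a^0a^{0\T}\mid\G)$ has diagonal entries at least $1/2-1/(8N)$. Its off-diagonal entries have modulus at most $1/(4N)$. Gershgorin's theorem gives $\E(a^0a^{0\T}\mid\G)\succeq I_N/16$.

Let $\Xi=\|(V-V')^\T a^0\|^2$. Given $\G$, the vector $a^0$ is independent of $(V,V')$, so \eqref{eq:forget} yields $\E\Xi\ge Nq/64$. Each of $V$ and $V'$ is a uniform sign matrix independent of $(\alpha,U)$. Hence $\E\Xi^2\le16\,\E\|V^\T a^0\|^4\le48(Nq)^2$. By the Paley--Zygmund inequality, there is an absolute constant $c_0>0$ with
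\begin{equation}\label{eq:pz}
\pr(\Xi\ge Nq/128)\ge c_0 .
\end{equation}

\medskip
\emph{Step 6: separation of the minimizers.} For $V$, and equally for $V'$,
\[
\E\|V^\T(a-a^0)\|^2\le Nq\,\pr(|y_1|>A)\le Nq\big\{64/C_2^2+\pr(|T-1|>A/2)\big\}.
\]
The expression in braces can be made arbitrarily small by the choice of $C_2$. Combine this with \eqref{eq:grad}, \eqref{eq:pz}, the bound $\E\|V^\T a\|^2\le Nq$ and Markov's inequality. With probability at least $c_0/2$, the norm bounds of Step~4 hold for $U,V,V'$, and
\[
\|\Delta\|\le CD,\qquad\|V^\T a\|+\|V'^\T a\|\le C\sqrt{Nq},\qquad\|(V-V')^\T a\|\ge\sqrt{Nq}/25 .
\]
Work on this event, and use primes for quantities built from $V'$. By \eqref{eq:e},
\[
\|e\|+\|e'\|\le CD/\Gamma,\qquad\|e-e'\|\ge cD/\Gamma .
\]

The gradient of $R_m+wR_Q$ at $\bar\theta$ is $(\Delta,e)$, so $\|\theta_*-\bar\theta\|\le CD$. Let $\theta_*^{(3)}$ be the third block of $\theta_*$. By \eqref{eq:gauss} and \eqref{eq:lip}, the third block of the first-order condition at $\theta_*$ gives
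\[
\|\lambda(\theta_*)\,\theta_*^{(3)}+e\|\le C\eta D/\Gamma .
\]
In particular $\|\theta_*^{(3)}\|\le CD/\Gamma$. Since $|\lambda(\theta_*)-\lambda(\bar\theta)|\le CD\le C\eta$, the same bound holds with $\lambda(\bar\theta)$ in place of $\lambda(\theta_*)$. It also holds for $\theta_*'$ and $e'$. Subtracting the two relations and fixing $\eta$ small enough, we obtain
\[
\|\theta_*-\theta_*'\|\ge\frac{cD}\Gamma=\frac{c\eta\|\alpha\|}{4\Gamma^2}\sqrt{\frac dN}
\ \ge\ \frac{c'd}{\sqrt{r_0r}\,\log r}=:2\rho .
\]
So, with probability at least $c_0/2$, one of the events
\[
\{P\in\mathcal P_{\kappa_0},\ \|\check\theta-\theta_*\|\ge\rho\},\qquad
\{P'\in\mathcal P_{\kappa_0},\ \|\check\theta-\theta_*'\|\ge\rho\}
\]
occurs. By \eqref{eq:swap} they are equally likely, so the first has probability at least $c_0/4$. Hence some fixed $(\alpha,U,V)$ with $P\in\mathcal P_{\kappa_0}$ has $\pr(\|\check\theta-\theta_*\|\ge\rho)\ge c_0/4$. This proves the second term of the bound.

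\medskip
\emph{Step 7: the term $d/n$.} Take $w=0$ and $g=0$, and replace $r_0$ by $2n\ge n+r_0$ in the definition of $\sigma$. Then $P=N(m,I_d)\in\mathcal P_{\kappa_0}$ and $\theta_*=\bar\theta$. The bound \eqref{eq:post} now holds for the posterior given all observations. Let $\alpha'$ be a conditionally independent draw from this posterior. Then $\E\|\alpha-\alpha'\|^2\ge p\sigma^2$, while $\|\alpha-\alpha'\|^2\le4p\sigma^2$ always. Hence $\|\alpha-\alpha'\|^2\ge p\sigma^2/2\ge cd/n$ with probability at least $1/8$. The last argument of Step~6 completes the proof. \qed

\end{document}
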